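\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{parskip,amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\risk}{\mathcal R}
\newcommand{\eqrisk}{\widetilde{\mathcal R}^*}
\newcommand{\spn}[1]{\|#1\|_{\mathrm{sp}}}

\title{\Large\textbf{Bayes-Optimal Asymptotic Risk of Momentum Schedules for Least-Squares Regression}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider one-pass stochastic gradient descent (SGD) for least squares with covariance eigenvalues $Li^{-\alpha}$ and squared initial errors $\Delta i^{-\beta}$, where $\alpha>1$ and $\beta>0$. Colomban, Bach and Schaipp found the exact asymptotic risk of tuned Warmup-Stable-Decay schedules for a discrete feature model. We show that if the momentum is scheduled together with the learning rate, the last iterate after $N$ samples with noise variance $\sigma^2$ can reach the smaller risk
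\[
(1+o(1))\,\frac{\pi/(\alpha+\beta)}{2\sin(\pi/(\alpha+\beta))}\,(L\Delta)^{\frac1{\alpha+\beta}}\,(\sigma^2/N)^{1-\frac1{\alpha+\beta}} .
\]
This is the Bayes risk for the matching Gaussian prior, constant included. The result holds for every feature distribution satisfying a standard fourth-moment bound. Our schedule reverses the momentum once, and a reversal is necessary: every schedule with nonnegative momentum, hence every learning-rate schedule, loses a factor that exceeds $1$ and is unbounded as $\beta\to\infty$. The Bayes risk remains attainable for batch sizes $o(N^{1-\alpha/(2\alpha+2\beta)})$, and this threshold is sharp in the worst case over a shift of the spectrum.
\end{abstract}

\section{Introduction}

For least squares with a power-law spectrum, the effect of a learning-rate schedule on the last iterate of SGD is now understood down to the constant. Colomban, Bach and Schaipp \cite{cbs} computed the asymptotic risk of Warmup-Stable-Decay (WSD) schedules for Slock's discrete feature model. After tuning, linear decay is the best member of that family, and its exponent is optimal when $\alpha<2$. A power decay gives the optimal exponent for all $\alpha>1$ \cite{bm,li}. Wen et al.\ \cite{wen} proved, for Gaussian inputs, that it also gives the best constant among learning-rate schedules.

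These results compare schedules with one another. They leave open whether the last iterate uses the data as well as an arbitrary estimator can. In fixed dimension, averaging makes SGD asymptotically efficient \cite{pj}. In infinite dimension the requirement is more delicate, because each eigendirection must be shrunk by its own factor, and a method with scalar coefficients has no access to the eigendirections.

We show that no learning-rate schedule meets this requirement, and that a momentum schedule does.

\paragraph{Summary and contributions.}
Our results cover the whole range $\alpha>1$, $\beta>0$ of \cite{cbs}, including the value $\alpha=2$ omitted there.
\begin{itemize}
\item We construct a deterministic schedule whose last iterate attains the Bayes risk up to a factor $1+o(1)$ (Theorem~\ref{th:main}). Compared with the optimal risk of \cite{cbs}, this improves the exponent for $\alpha>2$ and the constant for $\alpha<2$. Slock's model is replaced by a moment condition.
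\item The schedule has exactly one negative momentum coefficient. Without one, the risk is larger by at least a factor $\mathcal G(\alpha,\beta)>1$, which tends to infinity with $\beta$ (Theorem~\ref{th:gap}). Our schedule is thus strictly better than the power decay of \cite{bm,li,wen} as well.
\item The batch size may grow with the sample budget, up to a threshold that we determine (Corollary~\ref{cor:batch}). It is polynomially larger than the heuristic threshold for WSD in \cite{cbs}.
\end{itemize}

\paragraph{Setup.}
The features $x$ take values in $\ell^2$, and the label is $y=x^\top\theta_*+\varepsilon$. We work in an eigenbasis of the covariance, so that $\E[xx^\top]=\Lambda=\mathrm{Diag}(\lambda_i)$. The algorithm does not depend on this choice. The objective $f(\theta)=\frac12\E(x^\top\theta-y)^2$ satisfies
\[
f(\theta)-f(\theta_*)=\tfrac12(\theta-\theta_*)^\top\Lambda(\theta-\theta_*).
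\]
We start from $\theta_0\in\ell^2$ and only require $\theta_*^\top\Lambda\theta_*<\infty$, with $x^\top\theta_*$ defined as a limit in $L^2$.

\paragraph{SGD with momentum.}
Let $g_t$ be the average of $x(x^\top\theta_t-y)$ over $b$ fresh independent samples. With $v_0=0$, the iteration is
\begin{equation}\label{eq:sgd}
v_{t+1}=\mu_tv_t+\nu_tg_t,\qquad \theta_{t+1}=\theta_t-\gamma_tv_{t+1},\qquad 0\le t<T.
\end{equation}
It uses $N=bT$ samples. Its risk is $\risk_T:=\E f(\theta_T)-f(\theta_*)$.

\paragraph{Schedules.}
A \emph{schedule} is a deterministic sequence $(\gamma_t,\nu_t,\mu_t)_{t<T}$ with $\gamma_t,\nu_t\ge0$ and $\mu_t\in\R$. No stability bound is imposed. The schedule is \emph{nonnegative} if all $\mu_t\ge0$. Learning-rate schedules are the case $\mu_t=0$, $\nu_t=1$.

\paragraph{Notations.}
We write $\delta_t=\theta_t-\theta_*$. For a function $F$ on the spectrum, $\spn F^2:=\sum_iF(\lambda_i)^2$. The relation $a_N\sim b_N$ means $a_N/b_N\to1$.

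\subsection{The Model}

Fix $\alpha>1$, $\beta,L,\Delta,\sigma>0$ and $R^2\ge L\zeta(\alpha)$.

\begin{assumption}[Features and Noise]\label{as:feat}
We have $\E[\|x\|^2xx^\top]\preceq R^2\Lambda$. The noise $\varepsilon$ is independent of $x$, centered, and has variance $\sigma^2$.
\end{assumption}

This is the moment condition of \cite{bachmoulines}. It holds whenever $\|x\|\le R$. In Slock's model $x=\pm\sqrt{\tr\Lambda}\,e_i$ with probability $\lambda_i/\tr\Lambda$, so one can take $R^2=\tr\Lambda$. For Gaussian features one can take $R^2=3\tr\Lambda$.

\begin{assumption}[Power Laws]\label{as:power}
For some \emph{offset} $u\in[0,1]$ and all $i\ge1$,
\[
\lambda_i=L(i+u)^{-\alpha},\qquad m_i:=\delta_{0,i}^2=\Delta(i+u)^{-\beta}.
\]
\end{assumption}

The setting of \cite{cbs} is Slock's model with $u=0$. Varying the offset is needed only for the converse in Section~\ref{sec:batch}. A \emph{problem} is any offset, data distribution and initial error satisfying both assumptions. As in \cite{cbs}, we put $\omega:=1+(\beta-1)/\alpha$.

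\section{Related Work}

\paragraph{Learning-rate schedules.}
The closest works are \cite{cbs} and \cite{wen}. The profile $(1-t/T)^{2\alpha-1}$ was derived by optimal control in \cite{bm} and from a functional scaling law in \cite{li}. Its optimality with the leading constant is \cite[Theorem~9]{wen}, in a Gaussian random-feature model. Our range $\beta>0$ is the easy phase of these papers.

\paragraph{Statistical optimality.}
Averaged and accelerated methods are known to achieve optimal nonparametric rates up to constants \cite{db,dfb}. The lower bound that we attain is due to Opper and Vivarelli \cite{ov}, in the context of Gaussian process regression. We are not aware of an earlier one-pass gradient method that attains it asymptotically. The idea of spending most samples on one accurate gradient appears, in finite dimension, in the streaming method of Frostig et al.\ \cite{frostig}.

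\paragraph{Momentum.}
Bordelon and Mori \cite{bm} optimize momentum schedules numerically and find no change of exponent in the easy phase. The gain we prove over the best learning-rate schedule is in the constant. Our damping steps use frictionless motion with restarts, as in Hamiltonian descent \cite{jkwang,fu}. The reversal is modeled on the spin echo \cite{hahn}. Negative momentum has been used for a different purpose in games \cite{gidel}.

\paragraph{Batch size.}
Critical batch sizes for least squares are studied in \cite{zhang,cbs}. Wang et al.\ \cite{jnwang} show, at the level of exponents, that constant momentum enlarges them. Residual polynomials and the square-root saving in the number of iterations are classical in regularization theory \cite{ehn}. Allocating samples according to the influence of each step follows the batch-size schedules of \cite{bm,jbwang}.

\section{Computation of the Risk}

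To a schedule we attach polynomials in $\lambda$, defined backward from $r_T=1$, $w_T=0$ and $\mu_T=0$ by
\begin{equation}\label{eq:back}
w_t=\gamma_tr_{t+1}+\mu_{t+1}w_{t+1},\qquad r_t=r_{t+1}-\nu_t\lambda w_t .
\end{equation}
The polynomial $r_0$ has degree at most $T$ and satisfies $r_0(0)=1$. It gives the mean error, $\E\delta_T=r_0(\Lambda)\delta_0$.

The scales of the problem are an effective dimension $d_N$, a horizon $Y_N$ and a rescaled frequency $s$:
\[
d_N:=\Big(\frac{NL\Delta}{\sigma^2}\Big)^{\frac1{\alpha+\beta}},\qquad Y_N:=d_N^{\alpha/2},\qquad s:=Y_N\sqrt{\lambda/L}.
\]
Let $s_i$ be the frequency of $\lambda_i$, and let $p:=1+\beta/\alpha$. Then $N\lambda_im_i/\sigma^2=s_i^{2p}$. Define
\[
r_*(s):=\frac1{1+s^{2p}},\qquad
\risk_N^*:=\frac12\sum_i\frac{\sigma^2\lambda_im_i}{\sigma^2+N\lambda_im_i}.
\]

\begin{lemma}\label{lem:risk}
For every schedule and every problem,
\begin{equation}\label{eq:lower}
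\begin{aligned}
\risk_T&\ge\frac{\sigma^2}{2N}\sum_i\Big[s_i^{2p}r_0(\lambda_i)^2+(1-r_0(\lambda_i))^2\Big]\\
&=\risk_N^*+\frac{\sigma^2}{2N}\sum_i(1+s_i^{2p})\big(r_0(\lambda_i)-r_*(s_i)\big)^2 .
\end{aligned}
\end{equation}
\end{lemma}

The same quantity bounds all estimators from below. We recall this known fact, and prove both lemmas in Appendix~\ref{app:risk}.

\begin{lemma}[Opper and Vivarelli \cite{ov}]\label{lem:bayes}
Suppose the noise is Gaussian, and the coordinates $\delta_{0,i}\sim\mathcal N(0,m_i)$ are drawn independently of each other, of the features and of the noise. Then every estimator based on $N$ samples has expected excess risk at least $\risk_N^*$.
\end{lemma}

\section{Asymptotic Analysis}

We have $2N\risk_N^*/\sigma^2=\sum_i[1+((i+u)/d_N)^{\alpha+\beta}]^{-1}$. By monotonicity, this sum is within $2$ of $d_N\int_0^\infty(1+z^{\alpha+\beta})^{-1}dz$. Hence, uniformly in $u$,
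\begin{equation}\label{eq:const}
\risk_N^*\sim\eqrisk_N:=C_*\frac{\sigma^2d_N}{2N},\qquad C_*:=\frac{\pi/(\alpha+\beta)}{\sin(\pi/(\alpha+\beta))}.
\end{equation}

\subsection{Schedules with One Reversal}

\begin{theorem}[Main Result]\label{th:main}
Let $N=bT\to\infty$ with $T/Y_N\to\infty$, as is the case for any fixed batch size. There are schedules with exactly one negative momentum coefficient, equal to $-1$, such that
\[
\sup_{\text{problems}}\Big|\frac{\risk_T}{\eqrisk_N}-1\Big|\longrightarrow0 .
\]
\end{theorem}

The schedule is described in Section~\ref{sec:schedule} and analyzed in Appendix~\ref{app:main}. The same schedule serves all problems, so it uses neither the eigenvectors nor the law of the features.

The risk of a schedule is a quadratic form in $\delta_0$ plus a constant. Its average under the Gaussian prior of Lemma~\ref{lem:bayes} therefore equals its average over independent random signs in Assumption~\ref{as:power}. This gives the following consequence.

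\begin{corollary}[Bayes Optimality]
In the setting of Lemma~\ref{lem:bayes}, and for any features satisfying Assumption~\ref{as:feat}, the expected excess risk of the schedule in Theorem~\ref{th:main} is $1+o(1)$ times that of the best estimator.
\end{corollary}

\subsection{Nonnegative Schedules}

\begin{theorem}\label{th:gap}
There is a constant $\mathcal G(\alpha,\beta)>1$ such that
\[
\liminf_{N\to\infty}\ \inf\ \risk_T/\eqrisk_N\ \ge\ \mathcal G(\alpha,\beta),
\]
where the infimum is over all $b,T$ with $bT=N$, all nonnegative schedules and all problems. For fixed $\alpha$, $\mathcal G(\alpha,\beta)\to\infty$ as $\beta\to\infty$.
\end{theorem}

The obstruction is analytic. For nonnegative schedules with risk $O(\eqrisk_N)$, every limit of the rescaled polynomials $r_0$ is an entire function, whereas $r_*$ has a pole. The proof is in Appendix~\ref{app:gap}.

\section{Optimal Schedule}\label{sec:schedule}

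\subsection{Construction}

We take $L=1$ here; in general one divides $\gamma_t$ by $L$. Write $\lambda=2-2\cos\phi$ with $\phi\in(0,\pi/3]$.

\paragraph{Moves.}
A \emph{move} $(\mu,a)$, with $a\ge0$, is the update
\begin{equation}\label{eq:move}
\vartheta_{k+1}=\vartheta_k+\mu(\vartheta_k-\vartheta_{k-1})-a\hat g_k ,
\end{equation}
where $\hat g_k$ is the average of $T_k\ge1$ minibatch gradients at $\vartheta_k$. It is realized by $T_k$ steps of \eqref{eq:sgd}. All of them use $\nu_t=a/T_k$. The first uses $\mu_t=\mu$ and the others $\mu_t=1$. The last uses $\gamma_t=1$ and the others $\gamma_t=0$. At the end of the move, the buffer $v$ equals $\vartheta_k-\vartheta_{k+1}$.

Moves are grouped in \emph{blocks}, each of which begins with $\mu=0$. A block multiplies the mean error by a polynomial in $\Lambda$, called its \emph{multiplier}.

\paragraph{Sweeps.}
The block $\mathsf F_n$ is the move $(0,\frac12)$ followed by $n-1$ moves $(1,1)$. Its first $k$ moves multiply the mean error by $\cos k\phi$. For a power of two $\ell$, an \emph{up-sweep} is $\mathsf F_1,\mathsf F_2,\mathsf F_4,\dots,\mathsf F_{\ell/2}$. A \emph{down-sweep} has the same blocks in reverse order. Either one multiplies the mean error by
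\[
D_\ell:=\cos\phi\,\cos2\phi\cdots\cos\frac{\ell\phi}2=\frac{\sin\ell\phi}{\ell\sin\phi},\qquad D_1:=1.
\]

\paragraph{The echo.}
Fix a small $\tau>0$, finitely many distinct times $t_j\in(0,\tau)$, and real numbers $c_j$. Put
\[
n_e=\lceil\tau Y_N\rceil,\qquad k_j=\lfloor t_jY_N\rfloor,\qquad \varkappa=1/\log N,\qquad A=Y_N/\varkappa .
\]
The \emph{echo} is a block of $2n_e$ moves:
\begin{itemize}
\item move $1$, the \emph{main move}, is $(0,A+\frac12)$;
\item move $k_j+1$ is $(1+\varkappa c_j,1)$, for each $j$;
\item move $n_e+1$, the \emph{reversal}, is $(-1,0)$;
\item every other move is $(1,1)$.
\end{itemize}
If all $c_j$ were zero, the mean trajectory would retrace its path and end where it began. The perturbations $\varkappa c_j$ leave a remainder, which the size of the main move brings to order one. We will see that the multiplier tends to $1+h(s)$, where
\begin{equation}\label{eq:h}
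h(s):=\frac s2\sum_jc_j\sin(2t_js).
\end{equation}

\paragraph{The full schedule.}
We run one up-sweep, one down-sweep, the echo, and $J$ further down-sweeps. The integers $\ell$ and $J$ are chosen so that $D_\ell^J\to e^{-\tau^2s^2}$. The limiting multiplier is then $e^{-\tau^2s^2}(1+h(s))$. For every $\tau>0$, such functions approximate $r_*$ arbitrarily well. When $\tau$ is small, the moves other than the main move inject little noise, so nearly all samples can be given to the main move.

\subsection{Optimal Risk}

Take $b=1$, $u=0$ and Slock's model. For $1<\alpha<2$, the best WSD risk found in \cite{cbs} is that of linear decay. It is equivalent to
\[
\min_{\gamma>0}\Big[\frac{L\Delta\,\Gamma(\omega)}{2\alpha\,(L\gamma N)^{\omega}}+\frac{\Gamma(2-1/\alpha)}{2(2-\alpha)}\,\frac{\sigma^2(L\gamma N)^{1/\alpha}}N\Big]
=C_{\rm wsd}\frac{\sigma^2d_N}{2N},
\]
where
\[
C_{\rm wsd}=\frac{\alpha+\beta}{\alpha+\beta-1}\,\Gamma(\omega+1)^{\frac1{\alpha+\beta}}\Big(\frac{\Gamma(2-1/\alpha)}{2-\alpha}\Big)^{1-\frac1{\alpha+\beta}} .
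\]
For $\alpha=1.5$ and $\beta=2$, we get $C_{\rm wsd}\approx2.38$ and $C_*\approx1.15$. The ratio $C_{\rm wsd}/C_*$ diverges as $\alpha\uparrow2$ or $\beta\to\infty$. Table~\ref{tab:cmp} collects the comparisons.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
\textbf{Schedule}&\textbf{Optimal risk}&\textbf{Reference}\\
\midrule
Constant&$\Theta(N^{-\omega/(1+\omega)})$&\cite{cbs}\\
WSD, $\alpha>2$&$\Theta(N^{-2\omega/(1+2\omega)})$&\cite{cbs}\\
WSD, $\alpha<2$&$\sim(C_{\rm wsd}/C_*)\,\eqrisk_N$&\cite{cbs}\\
Any nonnegative schedule&$\ge(\mathcal G(\alpha,\beta)-o(1))\,\eqrisk_N$&Theorem~\ref{th:gap}\\
One reversal&$\sim\eqrisk_N=\Theta(N^{-\alpha\omega/(1+\alpha\omega)})$&Theorem~\ref{th:main}\\
\bottomrule
\end{tabular}
\caption{Tuned last-iterate risk. The first three rows are for Slock's model. The last two hold for all problems.}
\label{tab:cmp}
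\end{table}

\section{Analysis with a Minibatch}\label{sec:batch}

In Theorem~\ref{th:main}, the limit depends only on the budget $N$, as long as $T/Y_N\to\infty$. This condition cannot be weakened.

\begin{theorem}\label{th:short}
For every $M>0$ there is $c>0$ such that the following holds for $N$ large. For every schedule with $T\le MY_N$, there is an offset $u$ for which all problems satisfy $\risk_T\ge(1+c)\eqrisk_N$.
\end{theorem}

The proof is in Appendix~\ref{app:short}. Combining it with Theorem~\ref{th:main} identifies the threshold.

\begin{corollary}[Critical Batch Size]\label{cor:batch}
As $N=bT\to\infty$,
\[
\inf_{\text{schedules}}\ \sup_{\text{problems}}\risk_T\sim\eqrisk_N
\quad\Longleftrightarrow\quad
b=o\big(N^{1-\frac{\alpha}{2(\alpha+\beta)}}\big).
\]
\end{corollary}

For WSD with $\alpha<2$, the heuristic threshold of \cite{cbs} is of order $N^{1-\alpha/(\alpha+\beta)}$. It corresponds to $Y_N^2$ steps, against $Y_N$ here.

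\section{Limitations}

The improvement requires a momentum buffer, and Theorem~\ref{th:gap} shows that learning rates alone cannot provide it. The coefficients $c_j$ come from a density argument and may be very large. We obtain no rate for the $o(1)$ term and make no claim about practical horizons. The schedule depends on the budget and on the constants in the assumptions. The converse in Theorem~\ref{th:short} is a worst case over the offset, and we do not prove it for $u=0$ alone. We also do not compute the exact optimal constant for nonnegative momentum.

\section{Conclusion}

Under power-law source and capacity conditions, the last iterate of one-pass SGD with a deterministic momentum schedule can match the Bayes estimator to leading order. One reversal of the momentum is necessary and sufficient. A result that is uniform over our problems is possible exactly when the number of steps grows faster than $N^{\alpha/(2\alpha+2\beta)}$. It remains to find an explicit schedule with a quantitative error term.

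\appendix

\section{Notations and Constants}

Replacing $(x,\theta)$ by $(x/\sqrt L,\sqrt L\theta)$ turns $(L,\Delta,R^2,\gamma_t)$ into $(1,L\Delta,R^2/L,L\gamma_t)$. It preserves the risk, $d_N$ and the $s_i$. We therefore assume $L=1$, and write $d=d_N$ and $Y=Y_N$. Then $\lambda\in(0,1]$, $s=Y\sqrt\lambda$ and $Y^{1/\alpha}=\sqrt d$. Also, $Y^2/N$ is a constant times $N^{-\beta/(\alpha+\beta)}$.

The letter $C$ denotes constants that depend only on $\alpha$. Constants $C'$ may also depend on the other model parameters, on $\tau$ and on $(t_j,c_j)$. No constant depends on $N$, $b$ or the problem.

Splitting the sum at $i=z^{1/\alpha}$ gives
\begin{equation}\label{eq:min}
\spn{\min(1,z\lambda)}\le Cz^{1/(2\alpha)}\qquad(z\ge1).
\end{equation}

Let $\rho(ds):=\frac2\alpha s^{-1-2/\alpha}ds$, the image of Lebesgue measure on $(0,\infty)$ under $z\mapsto z^{-\alpha/2}$. Suppose that functions $F_N\ge0$ converge to a continuous $F$, uniformly on compact subsets of $(0,\infty)$. Since $s_i=((i+u)/d)^{-\alpha/2}$, the average $d^{-1}\sum_iF_N(s_i)$ is a Riemann sum in $z=(i+u)/d$. Thus, uniformly in $u$,
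\begin{equation}\label{eq:riemann}
\liminf\frac1d\sum_iF_N(s_i)\ge\int F\,d\rho,
\quad\text{with convergence to the integral if }F_N\le C'\min(1,s^2).
\end{equation}
The last condition provides the integrable dominating function $C'\min(1,z^{-\alpha})$.

For a real function $\Phi$ on $(0,\infty)$, completing the square gives
\begin{equation}\label{eq:I}
\mathcal I(\Phi):=\int\big[s^{2p}\Phi^2+(1-\Phi)^2\big]d\rho=C_*+\int(1+s^{2p})(\Phi-r_*)^2d\rho .
\end{equation}

\section{Proofs}

\subsection{Computation of the Risk (Lemmas~\ref{lem:risk} and~\ref{lem:bayes})}\label{app:risk}

By Fatou's lemma, $\E[\|x\|^2(x^\top\delta)^2]\le R^2\delta^\top\Lambda\delta$ whenever the right side is finite. By induction, all gradients are square integrable and all risks are finite.

\begin{proof}[Proof of Lemma~\ref{lem:risk}]
Let $\xi_t=g_t-\Lambda\delta_t$ and $Z_t=r_t(\Lambda)\delta_t-\mu_tw_t(\Lambda)v_t$. By \eqref{eq:sgd} and \eqref{eq:back},
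\[
Z_{t+1}=r_{t+1}(\Lambda)\delta_t-w_t(\Lambda)v_{t+1}=Z_t-\nu_tw_t(\Lambda)\xi_t .
\]
Hence $\delta_T=r_0(\Lambda)\delta_0-\sum_t\nu_tw_t(\Lambda)\xi_t$. The $\xi_t$ are martingale differences. Their conditional covariance is
\[
b^{-1}\big[\sigma^2\Lambda+\mathrm{Cov}(xx^\top\delta_t\mid\delta_t)\big]\succeq\sigma^2\Lambda/b .
\]
Since $\nu_t\lambda w_t=r_{t+1}-r_t$, we obtain
\[
2\risk_T\ge\sum_i\lambda_im_ir_0(\lambda_i)^2+\frac{\sigma^2}b\sum_{t<T}\spn{r_{t+1}-r_t}^2 .
\]
By Cauchy--Schwarz the last sum is at least $\spn{1-r_0}^2/T$. This proves the inequality in \eqref{eq:lower}. The equality follows by completing the square.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bayes}]
Revealing all coordinates of $\theta_*$ except the $i$-th can only reduce the optimal error on that coordinate. Its posterior variance is then $(m_i^{-1}+\sigma^{-2}\sum_{n\le N}x_{n,i}^2)^{-1}$. By Jensen's inequality, the mean of this variance is at least $(m_i^{-1}+N\lambda_i/\sigma^2)^{-1}$. Multiply by $\lambda_i/2$ and sum over $i$.
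\end{proof}

\subsection{Schedules with One Reversal (Theorem~\ref{th:main})}\label{app:main}

\subsubsection{Choice of the parameters}

\begin{lemma}[Approximation]\label{lem:dense}
Let $\Pi=(1+s^{2p})\rho$. For every $\tau>0$ there is a function $h$ of the form \eqref{eq:h}, with $t_j\in(0,\tau)$, such that $\Phi_\tau:=e^{-\tau^2s^2}(1+h)$ satisfies $\|\Phi_\tau-r_*\|_{L^2(\Pi)}\le\tau$.
\end{lemma}

\begin{proof}
The function $r_*-e^{-\tau^2s^2}$ is $O(s^2)$ at zero and $O(s^{-2p})$ at infinity, so it lies in $L^2(\Pi)$. It suffices to show that the functions $se^{-\tau^2s^2}\sin(2ts)$, $0<t<\tau$, span a dense subspace.

Let $\psi\in L^2(\Pi)$ be orthogonal to all of them, and let $\mathfrak m(ds)=\psi(s)se^{-\tau^2s^2}\Pi(ds)$. Since $\alpha>1$, we have $se^{zs-\tau^2s^2}\in L^2(\Pi)$ for every real $z$. By Cauchy--Schwarz, $\int e^{zs}|\mathfrak m|(ds)<\infty$. So $t\mapsto\int\sin(2ts)\,\mathfrak m(ds)$ is entire. It vanishes on $(0,\tau)$, hence everywhere. The odd extension of $\mathfrak m$ therefore has zero Fourier transform, and $\psi=0$.
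\end{proof}

Fix $\tau$ with $\tau^{1/\alpha}<1/3$, and take $h$ from Lemma~\ref{lem:dense}. Put $\varpi=\min(\log N,\sqrt{T/Y})$, which tends to infinity. Let $\ell$ be the power of two in $(Y/(2\varpi),Y/\varpi]$, and let $J=\lceil6\tau^2Y^2/\ell^2\rceil$. Then
\begin{equation}\label{eq:param}
\ell\to\infty,\qquad \ell/Y\to0,\qquad J\to\infty,\qquad J\ell^2/Y^2\to6\tau^2,\qquad A/\ell\le2\log^2N .
\end{equation}
The schedule has $O(\log^3N)$ blocks and $K=O(\varpi Y)=o(T)$ moves. All estimates below hold for $N$ large enough.

\subsubsection{Mean dynamics}

In an eigendirection with eigenvalue $\lambda$, the mean error follows the scalar recursion
\[
z_{k+1}=z_k+\mu(z_k-z_{k-1})-a\lambda z_k .
\]
The \emph{response} to a move is the change in later positions caused by adding $1$ to the position that this move produces. We set $U_k=\sin(k\phi)/\sin\phi$, and we will use $\frac34\lambda\le\sin^2\phi\le\lambda\le\phi^2$.

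\begin{lemma}[Sweeps]\label{lem:sweep}
For a power of two $n\ge2$, we have $|D_n|\le(1+n^2\lambda/4)^{-1/2}$. For every power of two $n\ge1$, we have $|D_n|\le\min(1,2/(n\sqrt\lambda))$. Both $D_\ell^J$ and $D_\ell^{J+2}$ converge to $e^{-\tau^2s^2}$, locally uniformly in $s$. For each fixed $q>0$ and $N$ large,
\begin{equation}\label{eq:decay}
|D_\ell|^J\le(1+\tau^2s^2/q)^{-q/2}.
\end{equation}
\end{lemma}

\begin{proof}
If $n\phi<\pi$, then $|D_n|\le\cos(n\phi/2)\le(1+n^2\phi^2/4)^{-1/2}$, because $\tan z\ge z$ on $[0,\pi/2)$. If $n\phi\ge\pi$, then $\sqrt\lambda\ge3\phi/\pi$ gives $n^2\lambda\ge9$, and so $n^2\sin^2\phi\ge1+n^2\lambda/4$. This proves the first bound. The second follows from it, and is trivial for $n=1$.

For bounded $s$ we have $\phi\sim s/Y$, $\ell\phi\to0$ and $\log D_\ell\sim-\ell^2\phi^2/6$. The limits follow from \eqref{eq:param}. Finally, $\ell^2\lambda/4\ge\tau^2s^2/J$, and $(1+z/J)^J$ increases with $J$ for $z\ge0$. This gives \eqref{eq:decay} once $J\ge q$.
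\end{proof}

\begin{lemma}[Echo]\label{lem:echo}
\leavevmode
\begin{enumerate}
\item In any block of $n$ moves, the response to one of its moves stays at most $3\min(n,\lambda^{-1/2})$ in absolute value until the end of the block.
\item If the echo starts at $z_0=1$, then $|z_k|\le3(1+A\sqrt\lambda)$ throughout the echo.
\item Let $E$ be the multiplier of the echo, and $G$ the response to the main move at the end of the echo. Both $E-1$ and $-(A+\frac12)\lambda G$ are at most $C's$ in absolute value, and converge to $h(s)$ locally uniformly.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the positive definite form $Q(z,z')=z^2+z'^2-2zz'\cos\phi$. It satisfies
\[
Q(z,z')\ge\tfrac34\lambda z^2,\qquad Q(z,z')\ge\tfrac34(z-z')^2 .
\]
A move $(1,1)$ gives $z_{k+1}=2z_k\cos\phi-z_{k-1}$, and the reversal gives $z_{k+1}=z_{k-1}$. In both cases $Q(z_{k+1},z_k)=Q(z_k,z_{k-1})$. A perturbed move adds $\varkappa c_j(z_k-z_{k-1})$ to $z_{k+1}$. By the triangle inequality, it multiplies the norm $\sqrt Q$ by at most $1+2\varkappa|c_j|$. So, after the first move of a block, $\sqrt Q$ grows by a total factor of at most $2$.

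A response starts from $Q(1,0)=1$. Its positions are therefore at most $3\lambda^{-1/2}$ and its increments at most $3$. This proves item 1.

The echo started at $z_0=1$ is $z=z^{\rm c}-A\lambda z^{\rm s}$, where the two solutions have initial values $(z_0^{\rm c},z_1^{\rm c})=(1,\cos\phi)$ and $(z_0^{\rm s},z_1^{\rm s})=(0,1)$. Since $Q(\cos\phi,1)=\sin^2\phi\le\lambda$, the positions of $z^{\rm c}$ are at most $3$ and its increments at most $3\sqrt\lambda$. Together with item 1, this proves item 2.

For item 3, suppose first that all $c_j$ vanish. Then $z_{n_e+i}=z_{n_e-i}$, so $z_{2n_e}=z_0$. Now add $1$ to $z_{k+1}$, where $k<n_e$. The response is $U_{i-k}$ at times $k\le i\le n_e$, and $U_{n_e-i-k}$ at time $n_e+i$. Its final value is $-U_k$. Treating the perturbations as such additions, we get for every solution of the perturbed recursion the exact identity
\begin{equation}\label{eq:duhamel}
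z_{2n_e}=z_0-\varkappa\sum_jc_jU_{k_j}(z_{k_j}-z_{k_j-1}).
\end{equation}
Since $|U_{k_j}|\le k_j\le Y$, this gives $|z^{\rm c}_{2n_e}-1|\le C'\varkappa s$.

For $z^{\rm s}$, each addition has size at most $3\varkappa|c_j|$, and responses have bounded increments. Thus, uniformly in $\lambda$ and in $1\le k\le n_e$,
\[
z^{\rm s}_k-z^{\rm s}_{k-1}=U_k-U_{k-1}+O(\varkappa)=\frac{\cos((k-\frac12)\phi)}{\cos(\phi/2)}+O(\varkappa).
\]
We have $G=z^{\rm s}_{2n_e}$ and $A\varkappa=Y$. So \eqref{eq:duhamel} yields
\[
-A\lambda G=s\,\frac{\sqrt\lambda}{\sin\phi}\sum_jc_j\sin(k_j\phi)\Big[\frac{\cos((k_j-\frac12)\phi)}{\cos(\phi/2)}+O(\varkappa)\Big].
\]
This is at most $C's$ in absolute value. For bounded $s$ we have $k_j\phi\to t_js$ uniformly, so it converges to $s\sum_jc_j\sin(t_js)\cos(t_js)=h(s)$. Item 3 follows, because $E=z^{\rm c}_{2n_e}-A\lambda G$ and $A\to\infty$.
\end{proof}

\subsubsection{Allocation of the samples}

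Number the moves of the whole schedule by $k=0,\dots,K-1$. Let $a_k$ be their gradient coefficients and $k_*$ the index of the main move. Note that $a_k\le1$ for $k\ne k_*$. Let $G_{k',k}(\lambda)$ be the response to move $k$ at time $k'>k$, and define
\[
\Psi_k:=a_k\lambda G_{K,k},\qquad \mathcal N_k:=\sup_u\spn{\Psi_k},\qquad \mathcal L:=\sum_{k\ne k_*}\mathcal N_k .
\]
Every block starts with $\mu=0$. Hence $G_{K,k}$ is the response at the end of the block containing $k$, times the multipliers of all later blocks.

\begin{lemma}[Auxiliary Moves]\label{lem:length}
We have $\limsup_N\mathcal L/\sqrt d\le C\tau^{1/\alpha}$, where $C$ does not depend on $h$.
\end{lemma}

\begin{proof}
We use Lemmas~\ref{lem:sweep} and~\ref{lem:echo} and the bound \eqref{eq:min} in each part of the schedule.

\emph{Final sweeps.} Take a move in the block $\mathsf F_n$ of a down-sweep that is followed by $j$ further sweeps. The rest of its own sweep has multiplier $D_n$. Therefore
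\begin{equation}\label{eq:down}
|\Psi_k|\le3\lambda\min(n,\lambda^{-1/2})\,|D_n|\,|D_\ell|^j\le\frac Cn\min(1,n^2\lambda).
\end{equation}
The block contributes at most $Cn^{1/\alpha}$ to $\mathcal L$, and the sweep at most $C\ell^{1/\alpha}=o(\sqrt d)$. We use this for $j=0,1$. For $j\ge2$ we have $|D_\ell|^j\le(1+j\ell^2\lambda/8)^{-1}$, so
\[
|\Psi_k|\le\frac C{j\ell}\min(1,j\ell^2\lambda).
\]
A sweep has fewer than $\ell$ moves. These sweeps thus contribute at most
\[
C\sum_{2\le j<J}j^{-1}(j\ell^2)^{1/(2\alpha)}\le C(J\ell^2)^{1/(2\alpha)}\le C\tau^{1/\alpha}\sqrt d .
\]

\emph{Echo.} For $k\ne k_*$, the bound \eqref{eq:decay} with $q=2$ gives
\[
|\Psi_k|\le6n_e\lambda|D_\ell|^J\le\frac C{n_e}\min(1,n_e^2\lambda).
\]
The total contribution is at most $Cn_e^{1/\alpha}\le C\tau^{1/\alpha}\sqrt d$.

\emph{Initial sweeps.} By \eqref{eq:decay} and $|E|\le1+C's$, we have $|ED_\ell^J|\le C'$. In the first down-sweep, the final bound in \eqref{eq:down} therefore holds with $C'$ in place of $C$. A move of the up-sweep is followed by a complete down-sweep, so
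\[
|\Psi_k|\le C'\lambda\min(\ell,\lambda^{-1/2})|D_\ell|\le\frac{C'}\ell\min(1,\ell^2\lambda).
\]
The two sweeps contribute at most $C'\ell^{1/\alpha}=o(\sqrt d)$.
\end{proof}

We now fix the durations. Let $n(k)$ be the number of moves in the block containing $k$, and set
\begin{equation}\label{eq:alloc}
T_{k_*}=\big\lceil(1-2\tau^{1/\alpha})T\big\rceil,\qquad
T_k=\Big\lceil\tau^{1/\alpha}T\frac{\mathcal N_k}{\mathcal L}+\frac T{n(k)\log^4N}\Big\rceil\quad(k\ne k_*).
\end{equation}
Their sum is at most $(1-\tau^{1/\alpha})T+O(T/\log N)+K\le T$. Any remaining steps use $\gamma_t=\mu_t=\nu_t=0$. The schedule does not depend on the problem. Since $1+\varkappa c_j>0$, its only negative coefficient is the reversal.

\subsubsection{Sampling noise of the features}

Here $\delta_k=\vartheta_k-\theta_*$ denotes the error after $k$ moves. Put
\[
B_k:=(\E\delta_k)^\top\Lambda(\E\delta_k),\qquad
\pi_k:=\frac{a_k^2}{bT_k}\max_{k'>k}\ \sup_{0<\lambda\le1}\lambda G_{k',k}(\lambda)^2,\qquad
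\varrho:=R^2\sum_k\pi_k .
\]
The next lemma adapts the usual bias--variance splitting and covariance bound for least-squares SGD; see for instance \cite{jain}.

\begin{lemma}\label{lem:mult}
If $\varrho<1$, then
\[
2\risk_T\le B_K+\frac1{1-\varrho}\Big[R^2\sum_k\pi_kB_k+\sigma^2\sum_k\frac{\spn{\Psi_k}^2}{bT_k}\Big].
\]
\end{lemma}

\begin{proof}
Write $\delta_k=\delta_k'+\delta_k''$. The run $\delta'$ starts at $\delta_0$ and has no label noise. The run $\delta''$ starts at $0$ and has label noise. Given the features, $\delta'$ is deterministic and $\delta''$ is centered, so their risks add. At time $k'$, each run equals its mean minus $\sum_{k<k'}a_kG_{k',k}(\Lambda)\xi_k$, where the $\xi_k$ are its centered gradients. These are martingale differences.

For the first run, let $e_k=\E[\delta_k'^\top\Lambda\delta_k']$. Assumption~\ref{as:feat} gives $\E\|\xi_k\|^2\le R^2e_k/(bT_k)$. Hence $e_{k'}\le B_{k'}+R^2\sum_k\pi_ke_k$ for all $k'\le K$. Multiplying by $\pi_{k'}$ and summing over $k'<K$ gives $(1-\varrho)\sum_k\pi_ke_k\le\sum_k\pi_kB_k$. This bounds $e_K$ by the first two terms of the claim.

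For the second run, let $V=\max_k\|\E\delta_k''\delta_k''^\top\|_{\rm op}<\infty$. Fresh features are independent of $\delta''_k$, so
\[
\E[(x^\top\delta_k'')^2xx^\top]\preceq V\,\E[\|x\|^2xx^\top]\preceq VR^2\Lambda .
\]
Thus $\E\xi_k\xi_k^\top\preceq(\sigma^2+VR^2)\Lambda/(bT_k)$. It follows that $V\le(\sigma^2+VR^2)\sum_k\pi_k$, that is, $\sigma^2+VR^2\le\sigma^2/(1-\varrho)$. Inserting this covariance bound in $\E[\delta_K''^\top\Lambda\delta_K'']$ gives the last term.
\end{proof}

\begin{lemma}\label{lem:small}
With the durations \eqref{eq:alloc}, $\varrho\to0$ and $\sum_k\pi_kB_k=o(d/N)$, uniformly over problems.
\end{lemma}

\begin{proof}
We write $\lesssim$ for an inequality up to $C'$ times a fixed power of $\log N$. For $k\ne k_*$ we have $1/(bT_k)\lesssim n(k)/N$.

Within its own block, a response satisfies $\lambda G_{k',k}^2\le9$. A later block $\mathsf F_n$ never exceeds the absolute value at which it starts. The echo exceeds it by a factor of at most $3(1+A\sqrt\lambda)$. Moreover,
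\begin{equation}\label{eq:amp}
|D_n|(1+A\sqrt\lambda)\le1+2A/n .
\end{equation}
This gives four cases.
\begin{itemize}
\item A response in the block $\mathsf F_n$ of the up-sweep is multiplied by $D_\ell$ before the echo. By \eqref{eq:amp} and \eqref{eq:param}, $\pi_k\lesssim n/N$.
\item A response in the block $\mathsf F_n$ of the first down-sweep is multiplied by $D_n$ before the echo. So $\pi_k\lesssim(Y/n)^2\,n/N$.
\item For the main move, $\pi_{k_*}\lesssim Y^2/N$.
\item For every later move, $\pi_k\lesssim n(k)/N$.
\end{itemize}
In each case the sum of $\pi_k$ over a block is $\lesssim Y^2/N$. There are $O(\log^3N)$ blocks, so $\sum_k\pi_k\lesssim Y^2/N$. Since $Y^2/N$ decays polynomially, $\varrho\to0$.

Because $\beta>0$, we can choose $\omega'$ with $1-1/\alpha<\omega'<\min(1,\omega)$. Then $\beta+\alpha(1-\omega')>1$, and
\[
\sum_i\lambda_im_iD_n(\lambda_i)^2\le4n^{-2\omega'}\sum_im_i\lambda_i^{1-\omega'}\le C'n^{-2\omega'} .
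\]
During the block $\mathsf F_n$ of the up-sweep, the mean error has been multiplied by at most $|D_n|$. This block contributes $\lesssim n^{2-2\omega'}/N\le Y^{2-2\omega'}/N$ to $\sum_k\pi_kB_k$.

During the first down-sweep the factor is at most $|D_\ell|$. From then on it is at most $3D_\ell^2(1+A\sqrt\lambda)\lesssim|D_\ell|$. So $B_k\lesssim Y^{-2\omega'}$ after the up-sweep. Altogether,
\[
\sum_k\pi_kB_k\lesssim Y^{2-2\omega'}/N=d^{\alpha(1-\omega')}/N .
\]
Since $\alpha(1-\omega')<1$, this is $o(d/N)$, logarithmic factors included.
\end{proof}

\subsubsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The schedule multiplies the mean error by $r=D_\ell^{J+2}E$, so $B_K=\frac{\sigma^2}N\sum_is_i^{2p}r(\lambda_i)^2$. For the main move, $\Psi_{k_*}=(A+\frac12)\lambda GD_\ell^J$. Lemmas~\ref{lem:sweep} and~\ref{lem:echo} give the locally uniform limits
\[
r\to\Phi_\tau,\qquad \Psi_{k_*}\to-e^{-\tau^2s^2}h=e^{-\tau^2s^2}-\Phi_\tau .
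\]
With $q=p+1$ in \eqref{eq:decay}, both $s^{2p}r^2$ and $\Psi_{k_*}^2$ are at most $C'\min(1,s^2)$. So \eqref{eq:riemann} applies to them. For the other moves, \eqref{eq:alloc} gives
\[
\sum_{k\ne k_*}\frac{\spn{\Psi_k}^2}{bT_k}\le\frac{\mathcal L^2}{\tau^{1/\alpha}N}.
\]
Lemmas~\ref{lem:length}, \ref{lem:mult} and~\ref{lem:small} now yield
\[
\limsup_N\ \sup_{\text{problems}}\frac{2N\risk_T}{\sigma^2d}
\le\int s^{2p}\Phi_\tau^2\,d\rho+\frac{\|e^{-\tau^2s^2}-\Phi_\tau\|_{L^2(\rho)}^2}{1-2\tau^{1/\alpha}}+C\tau^{1/\alpha}.
\]
Let $\tau\to0$. By scaling, $\|1-e^{-\tau^2s^2}\|_{L^2(\rho)}=C\tau^{1/\alpha}$. By Lemma~\ref{lem:dense}, $\Phi_\tau\to r_*$ in $L^2(\Pi)$. The right side therefore tends to $\mathcal I(r_*)=C_*$.

A diagonal choice of $\tau$, decreasing to $0$ slowly enough with $N$, gives $\sup\risk_T\le(1+o(1))\eqrisk_N$. The matching lower bound follows from Lemma~\ref{lem:risk} and \eqref{eq:const}.
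\end{proof}

\subsection{Nonnegative Schedules (Theorem~\ref{th:gap})}\label{app:gap}

\begin{lemma}\label{lem:entire}
For a nonnegative schedule, let $S=-r_0'(0)=\sum_t\nu_tw_t(0)$. Then $|r_0(\lambda)|\le e^{S|\lambda|}$ for all complex $\lambda$. If $S\ge1$, then $\spn{1-r_0}^2\ge c_\alpha S^{1/\alpha}$, where $c_\alpha>0$ depends only on $\alpha$.
\end{lemma}

\begin{proof}
By \eqref{eq:back}, the polynomials $r_t(-z)$ and $w_t(-z)$ have nonnegative coefficients. For $z\ge0$ it follows that $r_t(-z)\ge r_{t+1}(-z)$. Since $w_t(0)=\gamma_t+\mu_{t+1}w_{t+1}(0)$, backward induction gives $w_t(-z)\le w_t(0)r_{t+1}(-z)$. Thus
\[
r_t(-z)\le(1+\nu_tw_t(0)z)\,r_{t+1}(-z),
\]
and so $|r_0(\lambda)|\le r_0(-|\lambda|)\le e^{S|\lambda|}$.

For $\lambda\ge0$ with $S\lambda\le1$, the signs of the coefficients also give
\[
|r_0(\lambda)-1+S\lambda|\le r_0(-\lambda)-1-S\lambda\le e^{S\lambda}-1-S\lambda\le(e-2)S\lambda .
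\]
Hence $1-r_0(\lambda)\ge S\lambda/4$. Summing the squares over $i\ge S^{1/\alpha}$ proves the last claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gap}]
Call $M\ge1$ \emph{feasible} if there is an entire function $\Phi$, real on $\R$, with
\[
\Phi(0)=1,\qquad |\Phi(s)|\le\exp\big((MC_*/c_\alpha)^\alpha|s|^2\big),\qquad \mathcal I(\Phi)\le MC_* .
\]
Large values of $M$ are feasible, with $\Phi=e^{-s^2}$. By Montel's theorem and Fatou's lemma there is a smallest feasible value, which we call $\mathcal G(\alpha,\beta)$.

Suppose $\risk_T/\eqrisk_N\to M<\infty$ along a sequence of nonnegative schedules and problems with $N\to\infty$. By \eqref{eq:lower}, $M\ge1$ and $\spn{1-r_0}^2\le(M+o(1))C_*d$. Since $d^\alpha=Y^2$, Lemma~\ref{lem:entire} gives $S/Y^2\le(MC_*/c_\alpha)^\alpha+o(1)$. By Montel's theorem, a subsequence of $s\mapsto r_0(s^2/Y^2)$ converges locally uniformly to an entire $\Phi$ with the first two properties. The third follows from \eqref{eq:lower} and \eqref{eq:riemann}. So $M\ge\mathcal G(\alpha,\beta)$.

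If $M=1$ were feasible, \eqref{eq:I} would give $(1+s^{2p})\Phi(s)=1$ on $(0,\infty)$. By analytic continuation this identity would hold for $\mathrm{Re}\,s>0$. It fails at $s=e^{\mathrm i\pi/(2p)}$, which lies in that half-plane because $p>1$. Hence $\mathcal G(\alpha,\beta)>1$.

Finally, suppose a fixed $M$ is feasible along a sequence $\beta\to\infty$. Then $C_*\to1$, so the corresponding functions $\Phi$ form a normal family. They satisfy $\int_2^\infty\Phi^2d\rho\le2^{-2p}MC_*\to0$. A subsequential limit is entire, equals $1$ at the origin, and vanishes on $(2,\infty)$. This is impossible, so $\mathcal G(\alpha,\beta)\to\infty$.
\end{proof}

\subsection{Critical Batch Size (Theorem~\ref{th:short})}\label{app:short}

\begin{proof}
Suppose the theorem fails for some $M$. By \eqref{eq:lower} and \eqref{eq:const}, along a sequence $N\to\infty$ there are polynomials $r_0$ of degree at most $T\le MY$ such that
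\[
\sup_{u\in[0,1]}\ \frac1d\sum_i(1+s_i^{2p})\big(r_0(\lambda_i)-r_*(s_i)\big)^2\longrightarrow0 .
\]
Integrating over $u$ turns the sum into an integral over $i+u\in[1,\infty)$. With $P(s)=r_0(s^2/Y^2)$, we obtain
\begin{equation}\label{eq:L2}
\int_0^Y(1+s^{2p})(P-r_*)^2d\rho\longrightarrow0 .
\end{equation}
Since $2p-1-2/\alpha>-1$, the density of $(1+s^{2p})\rho$ is at least $\frac2\alpha\min(1,s^{-2})$. As $r_*$ is bounded, it follows that $\int_0^YP(s)^2\min(1,s^{-2})\,ds=O(1)$.

Let $n=\lceil Y\rceil$, and consider the trigonometric polynomial
\[
F(\varphi)=r_0(\sin^2\varphi)\,\cos\varphi\;\frac{\sin n\varphi}{n\sin\varphi},
\]
whose degree is at most $2T+n=O(Y)$. The function $F^2$ is even and $\pi$-periodic. Substituting $s=Y\sin\varphi$ on $[0,\pi/2]$ gives
\[
\int_{-\pi}^\pi F^2\,d\varphi\le\frac4Y\int_0^YP(s)^2\min(1,s^{-2})\,ds=O(1/Y).
\]
By Parseval's identity and Cauchy--Schwarz, the absolute values of the Fourier coefficients of $F$ have a bounded sum. The entire functions $z\mapsto F(z/Y)$ are therefore bounded on compact sets, uniformly in $N$. A subsequence converges locally uniformly to an entire function $\Phi$.

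By \eqref{eq:L2}, a further subsequence satisfies $P\to r_*$ almost everywhere. Evaluating $F$ at $\varphi=\arcsin(s/Y)$ and passing to the limit, we get
\[
(1+s^{2p})\,\Phi(s)=\frac{\sin s}s
\]
for almost every $s>0$. By analytic continuation this holds whenever $\mathrm{Re}\,s>0$. At $s=e^{\mathrm i\pi/(2p)}$ the left side vanishes. The right side does not, since all zeros of the sine are real. This contradiction proves the theorem.
\end{proof}

\end{document}
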